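# AM-RSN: Randomized Subspace Newton with Near-Optimal Local Complexity for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local iteration complexity of randomized subspace Newton methods up to logarithmic factors. Suppose the eigenvalues of the Hessian at the minimizer are at least $\lambda_n$ and are bounded by $\lambda_1\ge\dots\ge\lambda_n$. With $s$-dimensional subspaces, the complexity is
$$\mathcal C_s=\frac1s\sum_{i=1}^n\min\Big\{\sqrt{\lambda_i/\lambda_n},\ \lceil i/s\rceil\Big\}.$$
The best previous bound, attained by Acc-RSRN, is $n/s$ times the square root of a tail-average condition number. The quantity $\mathcal C_s$ is never larger, and for $\lambda_i\propto i^{-3}$ it lowers $(n/s)^2$ to $(n/s)^{6/5}$. Our method takes Newton steps in one fixed random subspace and drives several momentum buffers with fresh gradient sketches. It converges from a neighborhood of the same order as that of exact Newton, and forms $O(\log\log(1/\varepsilon))$ reduced Hessians. The lower bound covers every method that chooses its subspaces from random bits and earlier reduced Hessians.

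## 1 Introduction

A randomized subspace Newton method minimizes $f:\mathbb R^n\to\mathbb R$ through low-dimensional restrictions of its quadratic model (Gower et al., 2019). It picks a point $y$ and a sketch $S\in\mathbb R^{s\times n}$, and works with
$$f(y),\qquad S\nabla f(y),\qquad S\nabla^2f(y)S^\top. \tag{1.1}$$
We count one evaluation of (1.1) as one *iteration*, and assume $2\le s\le n$.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the Hessian eigenvalues at a minimizer, and put $\kappa_i=\lambda_i/\lambda_n$. For $s=\Theta(r)$, the analysis of Fuji et al. (2025) gives $\widetilde O(n\kappa_1/r)$ local iterations. Acc-RSRN (Anonymous, 2027) reduces this to $\widetilde O(n\sqrt{\bar\kappa_r}/r)$, where $\bar\kappa_r=\frac1{n-r}\sum_{i>r}\kappa_i$. This matches the rate of accelerated block solvers for linear systems (Dereziński et al., 2025), but it comes with no lower bound. We therefore ask:

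*For a given spectrum and subspace dimension, how many iterations are necessary and sufficient?*

**Our results: Two faster rates and a matching lower bound.** Define
$$\Gamma_r=\frac1r\sum_{i>r}\sqrt{\kappa_i},\qquad \mathcal C_s=\frac1s\sum_{i=1}^n\min\{\sqrt{\kappa_i},\lceil i/s\rceil\}. \tag{1.2}$$
Cauchy–Schwarz gives $\Gamma_r\le n\sqrt{\bar\kappa_r}/r$. Also $\mathcal C_s\le1+\Gamma_s\le 1+\Gamma_r$ for $r\le s$. We introduce Anchored Multi-momentum Randomized Subspace Newton (AM-RSN), whose Newton steps lie in a fixed random subspace called the *anchor*. It gives
$$\underbrace{\widetilde O\big(n\sqrt{\bar\kappa_r}/r\big)}_{\text{Acc-RSRN}}\ \longrightarrow\ \underbrace{\widetilde O(\Gamma_r)}_{\text{anchor of dimension }\Theta(s)}\ \longrightarrow\ \underbrace{\widetilde\Theta(\mathcal C_s)}_{\text{best anchor dimension}}.$$
The middle bound keeps the linear systems as small as those of Acc-RSRN, up to a constant factor (Theorem 3.7). The last one assembles a larger reduced Hessian from $s\times s$ blocks (Corollary 3.8). Theorem 4.2 shows that $\Omega(\mathcal C_s/\log(2n/s))$ iterations are necessary, even for quadratics and constant accuracy.

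The convergence region also grows. The explicit radius for Acc-RSRN is $O\big((r/(n\bar\kappa_r))^2\lambda_n/L_H\big)$, where $L_H$ is the Lipschitz constant of the Hessian. Ours is $\lambda_n/(4L_H)$, provided the regularity assumption holds on twice that radius.

**Why the new quantity matters.** Let $\lambda_i\propto i^{-\alpha}$ and $m=n/s\ge2$.

| | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| Acc-RSRN | $m^{(\alpha+1)/2}$ | $m^{3/2}$ | $m^{(\alpha+1)/2}$ |
| Newton, Hessian assembled from blocks | $m^2$ | $m^2$ | $m^2$ |
| $\Gamma_s$ | $m$ | $m\log m$ | $m^{\alpha/2}$ |
| $\mathcal C_s$ | $m$ | $m\log m$ | $m^{2\alpha/(\alpha+2)}$ |

For every $\alpha>1$, the gain over both baselines is polynomial in $m$.

**Two Hessian access models.** At cutoff $r$, the Hessian is queried far less often than in Acc-RSRN.

1. *Hessian-vector products.* A Gaussian anchor needs $O(r\log\log\frac1\varepsilon)$ products, against $O(n\sqrt{\bar\kappa_r}\log\frac1\varepsilon)$.
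2. *Entry-wise access.* A coordinate anchor has dimension $O(r\log 2r)$, against $\Theta(r\log^3n)$. After the leverage score preprocessing that both methods need, it reads $\widetilde O(r^2)$ entries, against $\widetilde O(nr\sqrt{\bar\kappa_r})$.

**Scope.** Our results are local and assume exact arithmetic. As in the theory of Acc-RSRN, spectral bounds are given to the algorithm. Optimality refers to the information (1.1). Methods that exploit entire gradients or Hessian-vector products, such as preconditioned Krylov methods, have a stronger oracle and can need fewer iterations.

**Additional related work.** Exact minimization over a fixed subspace is classical deflation (Nicolaides, 1987). Lok & Rebrova (2025) combine it with randomized coordinate descent, obtain a rate linear in $\bar\kappa_r$, and leave acceleration to future work. Summing several momentum buffers is due to Lucas et al. (2019). Yarotsky & Velikanov (2024) and Yarotsky (2025) study SGD with many buffers, and the latter accelerates it on power-law quadratics by complex analysis. That viewpoint motivated our Lemma 3.4.

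Yue et al. (2023) state the bound $\widetilde O(\sum_{i\ge1}\sqrt{\kappa_i})$ for a method using one random direction per step. Their sum includes the outliers, and we do not use their result. Dereziński & Sidford (2025) introduce generalized means of the spectral tail, of which $\Gamma_r$ is a rescaled instance, to bound the time to solve a stored linear system. Our outer loop is inexact Newton with gradient differences (Dembo et al., 1982; Knoll & Keyes, 2004).

Lower bounds for matrix-vector queries are given by Braverman et al. (2020), using Wishart matrices, and by Dereziński et al. (2026). Dorn et al. (2026) integrate a Wishart posterior by parts to treat scalar queries, and we claim no novelty for that device (Lemma C.1). However, treating an iteration as $s^2$ scalar queries can lose a factor $s$. Our proof avoids this loss by charging Hessian and gradient information separately.

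**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $\|x\|_H^2=x^\top Hx$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $c,C$ denote absolute positive constants. We take $0<\varepsilon\le1/4$ and write
$$\Lambda(K,\varepsilon)=\log K\,\big(\log\tfrac1\varepsilon+\log K\,\log\log\tfrac1\varepsilon\big).$$
From now on the $\lambda_i$ need only be bounds on the spectrum. We set
$$\mathcal H(\lambda)=\{H:\ H\succeq\lambda_nI,\ \ \lambda_i(H)\le\lambda_i\text{ for all }i\},\qquad h=\lambda_n/2.$$

## 2 Anchored Multi-Momentum Randomized Subspace Newton

**The anchor.** Fix a matrix $A$ with $n$ columns and full row rank. Let $\Pi$ be the orthogonal projector onto $\ker A$. For $H\succ0$, put
$$Z=A^\top(AHA^\top)^{-1}A,\qquad M(H)=H-HZH,\qquad\text{so that}\quad y^\top M(H)y=\min_z\|y+A^\top z\|_H^2. \tag{2.1}$$
The last formula shows that $M$ is monotone and homogeneous in $H$, that $M=\Pi M\Pi$, and that $\lambda_{\min}(H)\Pi\preceq M\preceq H$. We also use $Z\preceq H^{-1}$ and $ZHZ=Z$.

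**Subspace Newton steps on the local model.** At a center $x$, take $H=\nabla^2f(x)$. For a radius $\tau>0$, define
$$G(p)=\nabla f(x)+\frac{\nabla f(x+\vartheta p)-\nabla f(x)}{\vartheta},\quad \vartheta=\min\Big\{1,\frac\tau{\|p\|}\Big\},\qquad P(y)=y-ZG(y). \tag{2.2}$$
The vector $G(p)$ approximates the gradient of the Newton model at $p$, and $P$ is a Newton step in the anchor. Only the sketches $AG(\cdot)$ and $SG(\cdot)$ are ever evaluated.

**Momentum at all time scales.** Given $K\ge4$, set
$$J=\big\lceil\tfrac12\log_2K\big\rceil,\qquad q=\frac1{3000J\sqrt K},\qquad N=\lceil192/q\rceil. \tag{2.3}$$
Buffer $j\in\{0,\dots,J\}$ has damping $\omega_j=2^jq$. Its weight is $w_0=\frac12$ for $j=0$, and $w_j=\frac1{2J}$ otherwise. The buffers are driven by independent *probes* $S_t$ from a law $\mathcal D$.

**Algorithm 1** Solve$(x;\eta)$

1. Set $\theta=\eta/(34K\sqrt N)$, $\tau=\min\{R/2,\theta\lambda_n/L_H\}$ and $y=0$. Form $A\nabla^2f(x)A^\top$.
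2. Run $\lceil\log_2(4K/\eta)\rceil$ epochs. An epoch starts from $y_0=y$ and $u_0^j=0$. For $t=0,\dots,N-1$ it computes
$$u^j_{t+1}=\frac{1-\omega_j}{1+\omega_j}u^j_t+\Pi S_t^\top S_tG(P(y_t)),\qquad y_{t+1}=y_t-\frac{4q^2}h\sum_j\frac{w_j}{1+\omega_j}u^j_{t+1}.$$
It ends by setting $y=\frac1N\sum_{t<N}y_t$.
3. Return $P(y)$.

**Algorithm 2** AM-RSN

For $\ell=0,1,\dots$, set $\epsilon_\ell=2^{-2^\ell}$ and $x_{\ell+1}=x_\ell+\text{Solve}(x_\ell;\epsilon_\ell^2/100)$.

**Counting iterations.** Suppose $A$ and the probes have at most $k$ rows. An inner step then costs $O(\lceil k/s\rceil)$ iterations. To form $AHA^\top$, split the rows of $A$ into groups of size at most $\lfloor s/2\rfloor$ and query each pair of groups. This costs $O(\lceil k/s\rceil^2)$ iterations.

## 3 Local Convergence with Multiple Momenta

### 3.1 Assumptions and main convergence theorem

**Assumption 3.1** (Objective and starting point). *The point $x_\star$ is stationary and $H_\star=\nabla^2f(x_\star)\in\mathcal H(\lambda)$. The Hessian is $L_H$-Lipschitz within distance $R$ of $x_\star$, and*
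$$\|x_0-x_\star\|\le R_0:=\min\{R/2,\ \lambda_n/(4L_H)\}.$$

We allow $R=\infty$ and $L_H=0$. For quadratics, every starting point is therefore admissible.

**Assumption 3.2** (Anchor and probe bounds). *The anchor and the probes have at most $k$ rows. For $M_\star=M(H_\star)$ and a known $L\ge\lambda_n$,*
$$M_\star\preceq LI,\qquad \mathbb E[S^\top S]=I,\qquad \mathbb E\big[(S^\top S-I)M_\star^{1/2}(S^\top S-I)\big]\preceq\sqrt L\,I.$$

The variance is weighted by $M_\star^{1/2}$, so flat directions contribute little to it.

**Theorem 3.3** (Local convergence). *Under Assumptions 3.1 and 3.2, run AM-RSN with $K=4L/\lambda_n$. With probability at least $0.999$, for all $\ell\ge0$,*
$$\|x_{\ell+1}-x_\star\|\le\epsilon_\ell\|x_\ell-x_\star\|,\qquad f(x_\ell)-f(x_\star)\le2\epsilon_\ell\,\big(f(x_0)-f(x_\star)\big).$$
*On this event, the objective gap falls by the factor $\varepsilon$ after $O(\log\log\frac1\varepsilon)$ calls to Solve. These calls use*
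$$O\Big(\lceil k/s\rceil^2\log\log\tfrac1\varepsilon+\lceil k/s\rceil\sqrt K\,\Lambda(K,\varepsilon)\Big) \tag{3.1}$$
*iterations in total.*

### 3.2 Outline of the convergence analysis

We pass from one eigenvalue to one epoch, and then to one Newton step. The proofs are in Appendix A.

**Step 1: The response of one eigendirection.** For any dampings $\omega_j\in(0,1]$ and positive weights $w_j$ summing to one, define
$$\varphi(\omega)=\Big(\sum_j\frac{w_j\omega_j}{\omega_j^2+\omega^2}\Big)^{-1}\ \ge\ 2\omega.$$

**Lemma 3.4** (Scalar response). *Let $0<\omega\le1/2$ and $u_0^j=0$. The recursion*
$$u^j_{t+1}=\frac{1-\omega_j}{1+\omega_j}u^j_t+g_t+\xi_t,\qquad g_{t+1}=g_t-4\omega^2\sum_j\frac{w_j}{1+\omega_j}u^j_{t+1}$$
*has the solution $g_t=F_tg_0-\sum_{i<t}T_{t-i}\xi_i$, where*
$$\sum_tF_t^2\le3\varphi(\omega)/\omega^2,\qquad\sum_tT_t^2\le34\varphi(\omega).$$

A single buffer gives $\varphi(\omega)=O(\omega)$ at only one scale. Geometrically spaced buffers give $\varphi(\omega)=O(J\omega)$ at all relevant scales. Since $\omega$ will be proportional to the square root of an eigenvalue, this produces the sum of square roots in $\Gamma_r$.

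**Step 2: An epoch halves the residual.** Fix a center $x$ with $H=\nabla^2f(x)\succeq hI$. Write
$$M=M(H),\qquad p_\star=-H^{-1}\nabla f(x),\qquad g(y)=M(y-p_\star),\qquad\beta=h\|p_\star\|.$$
Let $\Phi$ equal $\varphi\big(q(M/h)^{1/2}\big)$ on $\ker A$ and zero on its orthogonal complement.

**Lemma 3.5** (One epoch). *Let $\omega_0=q$, $w_0=1/2$, $N\ge192/q$ and $\mathbb E[S^\top S]=I$. Suppose that*
$$\Phi\preceq I/600,\qquad\mathbb E\big[(S^\top S-I)\Phi(S^\top S-I)\big]\preceq I/600. \tag{3.2}$$
*Suppose also that $\|G(P(y))-g(y)\|\le\chi(\|g(y)\|+\beta)$ on $\ker A$, where $\chi\sqrt N\le1/2$. Then an epoch started at $y_0\in\ker A$ returns $\bar y$ with*
$$\|g(\bar y)\|_{L^2}\le\tfrac12\|g(y_0)\|+\sqrt N\chi\beta.$$

**Step 3: The epochs produce an inexact Newton step.** The error of $G$ is controlled by $\tau$, which the algorithm chooses. The inner loop therefore places no further restriction on the distance to $x_\star$.

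**Lemma 3.6** (One call to Solve). *In the setting of Theorem 3.3, let $\|x-x_\star\|\le R_0$ and $0<\eta\le1$. Then $p=\mathrm{Solve}(x;\eta)$ satisfies $\mathbb E\|p-p_\star\|_H^2\le\eta^2h\|p_\star\|^2$.*

### 3.3 Spectral rates under two Hessian access models

The results of this subsection are proved in Appendix B.

#### 3.3.1 Gaussian anchors

**Theorem 3.7** (Gaussian rate). *Suppose Assumption 3.1 holds and $1\le r\le n/4$. Let the anchor and the probes be $4r\times n$ matrices with independent $\mathcal N(0,1/(4r))$ entries. Take $L=1200^2\lambda_n\Gamma_r^2$. With probability at least $0.99$, AM-RSN reduces the objective gap by the factor $\varepsilon$ within*
$$O\Big(\lceil r/s\rceil^2\log\log\tfrac1\varepsilon+\lceil r/s\rceil\,\Gamma_r\,\Lambda(\Gamma_r,\varepsilon)\Big)$$
*iterations. Its reduced Hessians can be formed from $O(r\log\log\frac1\varepsilon)$ Hessian-vector products.*

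For $s=\Theta(r)$ this bound is $\widetilde O(\Gamma_r)$. On nearly flat tails, Remark B.1 removes the extra logarithm in front of $\log(1/\varepsilon)$. Optimizing over $r$ gives our main upper bound.

**Corollary 3.8** (Best anchor dimension). *Under Assumption 3.1, with probability at least $0.99$, the objective gap can be reduced by the factor $\varepsilon$ within*
$$O\big(\mathcal C_s\,\Lambda(2n/s,\varepsilon)\big)\ \le\ O\big(\mathcal C_s\log^2(2n/s)\log\tfrac1\varepsilon\big)$$
*iterations. All sketches can be drawn before the first iteration.*

#### 3.3.2 Ridge leverage score anchors

Let $H_0=\nabla^2f(x_0)$, and let $l_i=[H_0(H_0+\lambda_n\Gamma_r^2I)^{-1}]_{ii}$. We show in Appendix B that $\sum_il_i\le2r$. Overestimates with sum $\Theta(r)$ can be computed with high probability from $\widetilde O(nr)$ entries (Musco & Musco, 2017; Rudi et al., 2018).

**Theorem 3.9** (Coordinate rate). *Suppose Assumption 3.1 holds and $1\le r\le n/4$. Let $\tilde l_i>l_i$ have sum $\Theta(r)$. Include coordinate $i$ in the anchor independently with probability $\min\{1,16\tilde l_i\log(200\sum_j\tilde l_j)\}$. Use the probes of Theorem 3.7, $L=2\lambda_n\Gamma_r^2$ and $s=\Omega(r\log2r)$. With probability at least $0.99$, AM-RSN reduces the objective gap by the factor $\varepsilon$ within $O(\Gamma_r\Lambda(\Gamma_r,\varepsilon))$ iterations, and reads $O(r^2\log^2(2r)\log\log\frac1\varepsilon)$ Hessian entries.*

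The probes act only on gradients, so they require no Hessian entries.

## 4 A Matching Lower Bound

**Definition 4.1.** A *randomized subspace method* accesses $f$ through (1.1). Each sketch is a measurable function of a random seed and the earlier reduced Hessians. The query points and the output are arbitrary measurable functions of the seed and all earlier answers.

Memory and arithmetic are unrestricted. The definition covers Gaussian sketches, leverage score sampling, adaptive pivoting, block reuse and any momentum rule. It includes AM-RSN. It also includes the quadratic recursion that sets the rate of Acc-RSRN, although the full Acc-RSRN additionally reads $\|\nabla f\|$ to set a vanishing ridge.

**Theorem 4.2** (Lower bound). *There are absolute constants $c_0,c>0$ with the following property. Let a randomized subspace method make $T$ iterations. Suppose that for every $H\in\mathcal H(\lambda)$ and every $b$, its output $\hat x$ on $f(x)=\frac12x^\top Hx-b^\top x$ satisfies*
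$$\mathbb P\big[f(\hat x)-f(x_\star)\le c_0\,(f(0)-f(x_\star))\big]\ge\tfrac12.$$
*Then*
$$T\ \ge\ c\max_{k\le n}\frac ks\min\{\sqrt{\kappa_k},\lceil k/s\rceil\}\ \ge\ \frac{c\,\mathcal C_s}{1+\log(n/s)}. \tag{4.1}$$

*Proof idea.* We embed a $k\times k$ Wishart matrix with $k+a$ degrees of freedom in the Hessian, where $a\asymp1+k/\sqrt{\kappa_k}$. Solving $O(a)$ random systems with this matrix approximately locates its small eigenvectors. A posterior identity shows that this requires $\Omega(k^2)$ linear measurements. If the runs share a seed, they also share their reduced Hessians. Together they then make only $O(Ts^2+aTs)$ measurements, and the two terms give the two branches of the minimum. The full proof is in Appendix C.

## 5 Conclusions

Corollary 3.8 and Theorem 4.2 identify $\mathcal C_s$ as the minimax local complexity of randomized subspace methods over $\mathcal H(\lambda)$, up to logarithms. Each eigendirection is either placed in the anchor, at cost $\lceil i/s\rceil/s$, or left to momentum, at cost $\sqrt{\kappa_i}/s$. We have not determined the exact logarithmic factors, nor whether subspaces chosen from past gradients can do better. The constants are not optimized, and we report no experiments.

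## A Proofs for the Local Analysis

### A.1 The scalar recursion

*Proof of Lemma 3.4.* Let $\mathsf g(z)=\sum_tg_tz^t$ and $\Xi(z)=\sum_t\xi_tz^t$ be formal power series. Eliminating the buffers gives
$$(1-z)\mathsf g=g_0-\sum_j\frac{4\omega^2w_jz}{(1+\omega_j)-(1-\omega_j)z}\,(\mathsf g+\Xi).$$
Substitute $\sigma=(1-z)/(1+z)$ and multiply by $(1+\sigma)/2$. We obtain $\mathsf g=Fg_0-T\Xi$, where
$$F=\frac{1+\sigma}{2D},\qquad T=1-\frac\sigma D,\qquad D=\sigma+\omega^2\sum_jw_j\frac{1-\sigma^2}{\sigma+\omega_j}.$$
At $z=0$ we have $\sigma=D=1$, so $T_0=0$.

*Stability.* The unit disc in $z$ corresponds to the right half-plane in $\sigma$. The identity
$$D=(1-\omega^2)\sigma+\omega^2\sum_jw_j\Big(\omega_j+\frac{1-\omega_j^2}{\sigma+\omega_j}\Big)$$
shows that $\operatorname{Re}D>0$ when $\operatorname{Re}\sigma\ge0$. It also shows that $D/\sigma\to1-\omega^2$ as $\sigma\to\infty$. Hence $F$, $T$ and $1/D$ are rational in $z$ with no pole in the closed disc.

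On the unit circle $\sigma=\mathrm i\zeta$, and the uniform probability measure becomes $d\mathsf m=d\zeta/(\pi(1+\zeta^2))$. By Parseval's identity, we must bound $\int|F|^2d\mathsf m$ and $\int|T|^2d\mathsf m$. Write $\varphi=\varphi(\omega)$.

*Low frequencies, $|\zeta|\le2\omega$.* The mean value property for $1/D$ at $z=0$ gives
$$\int_{\mathbb R}\frac{\operatorname{Re}D}{|D|^2}\,d\mathsf m=1.$$
The integrand is positive. In the low range,
$$\operatorname{Re}D=\omega^2(1+\zeta^2)\sum_j\frac{w_j\omega_j}{\omega_j^2+\zeta^2}\ge\frac{\omega^2}{4\varphi}.$$
Therefore $\int_{\rm low}|D|^{-2}d\mathsf m\le4\varphi/\omega^2$. In this range we also have $|F|^2\le\frac12|D|^{-2}$ and $|T|^2\le2+8\omega^2|D|^{-2}$. It follows that
$$\int_{\rm low}|F|^2d\mathsf m\le\frac{2\varphi}{\omega^2},\qquad\int_{\rm low}|T|^2d\mathsf m\le\frac{8\omega}\pi+32\varphi.$$

*High frequencies, $|\zeta|>2\omega$.* Here
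$$|D/\sigma-1|\le\delta(\zeta):=\omega^2(1+\zeta^2)/\zeta^2\le\tfrac12,$$
so $|\sigma/D|\le2$. Thus $|F|^2\le(1+\zeta^2)/\zeta^2$ and $|T|^2\le4\delta^2\le2\delta$. Since $\int_{\rm high}\zeta^{-2}d\zeta=1/\omega$,
$$\int_{\rm high}|F|^2d\mathsf m\le\frac1{\pi\omega},\qquad\int_{\rm high}|T|^2d\mathsf m\le\frac{2\omega}\pi.$$
Add the two ranges and use $\omega\le\varphi/2$. ∎

### A.2 One epoch

*Proof of Lemma 3.5.* All iterates and buffers lie in $\ker A$. Put
$$g_t=g(y_t),\qquad e_t=G(P(y_t))-g_t,\qquad n_t=\Pi(S_t^\top S_t-I)(g_t+e_t).$$
The input to the buffers is $g_t+\Pi e_t+n_t$. The vectors $g_t,e_t$ are determined before $S_t$ is drawn, so the $n_t$ are martingale differences. All second moments are finite by induction, using (3.2) and the positivity of $\Phi$ on $\ker A$.

Consider an eigenvector of $M$ in $\ker A$, with eigenvalue $\mu\ge h$. Along it, the epoch is the recursion of Lemma 3.4 with $\omega=q\sqrt{\mu/h}$. We have $q\le\omega\le\varphi(\omega)/2\le1/2$. In matrix form,
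$$g_t=F_tg_0-\sum_{i<t}T_{t-i}n_i-\sum_{i<t}T_{t-i}\Pi e_i. \tag{A.1}$$
We bound the three terms in the norm $[v]=(\sum_{t<N}\mathbb E\|v_t\|^2)^{1/2}$.

*First term.* The function $\varphi(\omega)/\omega^2$ is nonincreasing, and is at most $4/q$ at $\omega=q$. Hence $\sum_tF_t^2\preceq(12/q)I\preceq(N/16)I$. The term has norm at most $\frac{\sqrt N}4\|g_0\|$.

*Second term.* By orthogonality of martingale differences and $\sum_tT_t^2\preceq34\Phi$, its squared norm is at most
$$34\sum_{i<N}\mathbb E[n_i^\top\Phi n_i]\le\tfrac{34}{600}[g+e]^2\le\tfrac1{16}[g+e]^2.$$

*Third term.* In every eigendirection, $\sum_{t<N}|T_t|\le\sqrt{34N/600}\le\sqrt N/4$. Young's convolution inequality bounds the norm by $\frac{\sqrt N}4[e]$.

Since $[e]\le\chi([g]+\sqrt N\beta)$, these estimates give
$$[g]\le\tfrac{\sqrt N}4\|g_0\|+\tfrac14[g]+\tfrac{\sqrt N}2\chi\big([g]+\sqrt N\beta\big).$$
Using $\chi\sqrt N\le1/2$, we get $[g]\le\frac{\sqrt N}2\|g_0\|+N\chi\beta$. Finally $g$ is affine, so $\|g(\bar y)\|_{L^2}\le[g]/\sqrt N$. ∎

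### A.3 One Newton step

*Proof of Lemma 3.6.* Within distance $R_0$ of $x_\star$,
$$\tfrac34H_\star\preceq\nabla^2f\preceq\tfrac54H_\star. \tag{A.2}$$
Hence $H\succeq hI$ and $h\Pi\preceq M\preceq2M_\star\preceq KhI$.

*Condition (3.2).* The square root is operator monotone, so $M^{1/2}\preceq\sqrt2M_\star^{1/2}$. Assumption 3.2 then gives
$$\mathbb E\big[(S^\top S-I)M^{1/2}(S^\top S-I)\big]\preceq\sqrt{Kh}\,I.$$
Every $\omega\in[q,q\sqrt K]$ is within a factor $\sqrt2$ of some $\omega_j$, and all $\omega_j\le1$. Therefore
$$\varphi(\omega)\le2J(\omega_j+\omega^2/\omega_j)\le5J\omega,\qquad\text{so}\qquad\Phi\preceq5Jq(M/h)^{1/2}.$$
Both parts of (3.2) follow from $5Jq\sqrt K=1/600$.

*The nonlinear error.* Write $G(p)=H(p-p_\star)+d(p)$. The points used in (2.2) lie within distance $R$ of $x_\star$, so
$$\|d(p)\|\le\tfrac12L_H\vartheta\|p\|^2\le\theta h\|p\|.$$
From (2.1) and (2.2),
$$P(y)-p_\star=H^{-1}g(y)-Zd(y),\qquad G(P(y))=g(y)-HZd(y)+d(P(y)). \tag{A.3}$$
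Fix $y\in\ker A$ and put $\Delta=\|g(y)\|+\beta$. We have $\|g(y)\|\ge h\|y-\Pi p_\star\|$, so $h\|y\|\le\Delta$ and $\|d(y)\|\le\theta\Delta$. Since $\|Z\|\le1/h$, the first identity in (A.3) gives $h\|P(y)\|\le2\Delta$. Thus $\|d(P(y))\|\le2\theta\Delta$.

Moreover $\|HZ\|=\|I-MH^{-1}\|\le1+K$. The second identity now gives $\|G(P(y))-g(y)\|\le4K\theta\Delta$. So Lemma 3.5 applies with $\chi=4K\theta$, for which $\chi\sqrt N=4\eta/34\le1/2$.

*The output.* Initially $\|g(0)\|\le K\beta$. Apply Lemma 3.5 conditionally on the start of each epoch, and use Minkowski's inequality. After $m$ epochs,
$$\|g(y)\|_{L^2}\le\big(2^{-m}K+8K\sqrt N\theta\big)\beta.$$
By (A.3) and $ZHZ=Z\preceq I/h$,
$$\sqrt h\,\|P(y)-p_\star\|_H\le\|g(y)\|+\|d(y)\|\le2\|g(y)\|+\theta\beta.$$
The right side has $L^2$ norm at most $(2^{1-m}K+17K\sqrt N\theta)\beta$. With the values of $m$ and $\theta$ in Algorithm 1, this is at most $\eta\beta=\eta h\|p_\star\|$. ∎

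### A.4 Proof of Theorem 3.3

Let $z_\ell=x_\ell-x_\star$. Suppose that $\|z_\ell\|\le\min\{R/2,\epsilon_\ell\lambda_n/(2L_H)\}$, which holds for $\ell=0$. Take the center $x=x_\ell$. Taylor's theorem gives
$$\|H(z_\ell+p_\star)\|=\|Hz_\ell-\nabla f(x_\ell)\|\le\tfrac12L_H\|z_\ell\|^2\le\tfrac12\epsilon_\ell h\|z_\ell\|.$$
Hence $\|z_\ell+p_\star\|_H\le\frac12\epsilon_\ell\sqrt h\|z_\ell\|$ and $\|p_\star\|\le2\|z_\ell\|$.

By Lemma 3.6 and Markov's inequality, the computed step satisfies $\|p-p_\star\|_H\le\frac14\epsilon_\ell\sqrt h\|p_\star\|$, except with conditional probability at most $16\epsilon_\ell^2/10^4$. When it does, $\|z_{\ell+1}\|_H\le\epsilon_\ell\sqrt h\|z_\ell\|$. Since $H_\star\preceq2H$,
$$\sqrt{\lambda_n}\,\|z_{\ell+1}\|\le\|z_{\ell+1}\|_{H_\star}\le\epsilon_\ell\sqrt{\lambda_n}\,\|z_\ell\|. \tag{A.4}$$
This closes the induction, because $\epsilon_{\ell+1}=\epsilon_\ell^2$. The failure probabilities sum to less than $0.001$.

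Inequality (A.4) also gives $\|z_{\ell+1}\|_{H_\star}^2\le\epsilon_{\ell+1}\|z_0\|_{H_\star}^2$. By (A.2), the ratio of objective gaps is at most $\frac53\epsilon_{\ell+1}$.

So it suffices to reach $2^\ell\ge\log_2(2/\varepsilon)$. Call $\ell$ runs $O(2^\ell+\log K)$ epochs, each of length $N=O(\sqrt K\log K)$. Summing over $\ell$ and using the costs in Section 2 proves (3.1). ∎

## B Anchor Bounds and Spectral Corollaries

Put $\gamma=\sqrt{\lambda_n}\,\Gamma_r=\frac1r\sum_{i>r}\sqrt{\lambda_i}$. For $r\le n/4$ we have $\Gamma_r\ge3$. Monotonicity of the $\lambda_i$ gives
$$\sqrt{\lambda_{2r+1}}\le\gamma,\qquad\sum_{i>2r}\lambda_i\le\sqrt{\lambda_{2r+1}}\sum_{i>r}\sqrt{\lambda_i}\le r\gamma^2. \tag{B.1}$$

### B.1 The probe variance

If $S$ has $b$ rows of independent $\mathcal N(0,1/b)$ entries and $Y\succeq0$, then $\mathbb E[S^\top S]=I$ and
$$\mathbb E\big[(S^\top S-I)Y(S^\top S-I)\big]=\frac{(\operatorname{tr}Y)I+Y}b\preceq\frac{2\operatorname{tr}Y}bI. \tag{B.2}$$
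Suppose $M_\star\preceq LI$ with $L\ge\gamma^2$. Since $M_\star\preceq H_\star$, we have $\lambda_i(M_\star)\le\min\{L,\lambda_i\}$. Therefore $\operatorname{tr}M_\star^{1/2}\le r\sqrt L+r\gamma\le2r\sqrt L$. By (B.2), Gaussian probes with $b=4r$ satisfy Assumption 3.2. For each anchor it remains only to prove $M_\star\preceq LI$.

### B.2 Gaussian anchors

*Proof of Theorem 3.7.* We use Theorem 10.6 of Halko et al. (2011). Let an $n\times n$ matrix $Y$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Omega$ be standard Gaussian with $j+p\le n$ columns, where $j,p\ge2$. If $\Theta$ projects onto the range of $Y\Omega$, then
$$\mathbb E\|(I-\Theta)Y\|\le\Big(1+\sqrt{\tfrac j{p-1}}\Big)\sigma_{j+1}+\frac{e\sqrt{j+p}}p\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}. \tag{B.3}$$
Take $Y=H_\star^{1/2}$, $\Omega=\sqrt{4r}A^\top$ and $j=p=2r$. Then $M_\star=Y(I-\Theta)Y$. By (B.1),
$$\mathbb E\|M_\star\|^{1/2}\le(1+\sqrt2+e)\gamma<6\gamma.$$
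Markov's inequality gives $M_\star\preceq(1200\gamma)^2I$ with probability at least $0.995$. On this event, apply Theorem 3.3 with $k=4r$ and $K=\Theta(\Gamma_r^2)$. ∎

*Proof of Corollary 3.8.* Let $r$ be the largest index with $\sqrt{\kappa_r}\ge\lceil r/s\rceil$. Then $r\ge s$, and
$$\mathcal C_s=\frac1s\sum_{i\le r}\lceil i/s\rceil+\frac1s\sum_{i>r}\sqrt{\kappa_i}\ \ge\ \frac{r^2}{2s^2}+\frac rs\Gamma_r.$$
If $r\le n/4$, apply Theorem 3.7 and note that $\Gamma_r\le\mathcal C_s\le2(n/s)^2$.

If $r>n/4$, take $A=I$ and skip the epochs. Solve then returns the exact Newton step $P(0)$ in $O((n/s)^2)=O(\mathcal C_s)$ iterations. Appendix A.4 applies with zero inner error. ∎

**Remark B.1** (Flat tails). Two buffers recover the rate of Acc-RSRN without a logarithm in the epoch length. By (B.3), with probability at least $0.995$ we may take $K=O(n\bar\kappa_r/r)$ as the bound on $\|M\|/h$. Then $\operatorname{tr}M=O(n\bar\kappa_rh)$. Choose
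$$w_0=w_1=\tfrac12,\qquad\omega_1=cr/n,\qquad\omega_0=q=\omega_1/\sqrt{\bar\kappa_r}.$$
These choices give $\Phi\preceq2\omega_1(I+M/(h\bar\kappa_r))$. Hence $\|\Phi\|=O(c)$ and $\operatorname{tr}\Phi=O(cr)$. By (B.2), condition (3.2) holds for small $c$. The rest of Appendix A is unchanged, now with $N=O(n\sqrt{\bar\kappa_r}/r)$.

### B.3 Coordinate anchors

*Proof of Theorem 3.9.* By (A.2), $\lambda_i(H_0)\le2\lambda_i$. Using $\mu/(\mu+\gamma^2)\le\sqrt\mu/(2\gamma)$ for $i>r$, we get $\sum_il_i\le2r$.

We use Theorem 3 of Musco & Musco (2017). Let $\tilde l_i$ overestimate the ridge leverage scores of $H_0$ at ridge $\gamma^2$, and let $0<\delta<1/8$. Sample coordinates independently with probabilities $p_i=\min\{1,16\tilde l_i\log(\sum_j\tilde l_j/\delta)\}$. Then, with probability at least $1-\delta$, at most $2\sum_ip_i$ coordinates are chosen and the Nyström residual satisfies $M(H_0)\preceq\gamma^2I$.

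Take $\delta=1/200$. Since $H_\star\preceq2H_0$, we obtain $M_\star\preceq2\gamma^2I$. Apply Appendix B.1 and Theorem 3.3 with $k=O(r\log2r)$ and $K=8\Gamma_r^2$. Each call to Solve reads at most $k^2$ entries. ∎

## C Proof of the Lower Bound

### C.1 Wishart matrices under adaptive measurements

Let $8\le a\le k$. Let $W=V^\top V$, where $V$ is a $(k+a)\times k$ standard Gaussian matrix. The density of $W$ is proportional to
$$\psi(W)=\det(W)^{(a-1)/2}e^{-\operatorname{tr}W/2}\,\mathbb 1_{\{W\succ0\}}.$$
Each diagonal entry of $W^{-1}$ has the law of $1/\chi^2_{a+1}$.

We use two published tail bounds. A standard Gaussian $i\times j$ matrix has norm above $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). For $t\ge1$, we have $\|V^\dagger\|\ge te\sqrt{k+a}/(a+1)$ with probability at most $t^{-a}$ (Halko et al., 2011, Proposition 10.4). These facts give
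$$\mathbb E\operatorname{tr}W^{-1}=\frac k{a-1},\qquad\|\operatorname{tr}W^{-1}\|_{L^2}\le\frac{2k}a,\qquad\|W\|_{L^4}\le Ck, \tag{C.1}$$
$$\mathbb P(\mathcal E^c)\le2e^{-a/8},\qquad\text{where }\ \mathcal E=\Big\{\frac{a^2}{60k}I\preceq W\preceq9kI\Big\}. \tag{C.2}$$

**Lemma C.1** (Posterior identity). *Let $Q<k(k+1)/2$. Suppose we observe $\langle E_1,W\rangle,\dots,\langle E_Q,W\rangle$, where the $E_j$ are orthonormal symmetric matrices. Each $E_j$ may depend measurably on the earlier answers and on auxiliary randomness independent of $W$. Let $\overline W$ be the conditional mean of $W$ given the answers and that randomness. Then*
$$\mathbb E\operatorname{tr}(W^{-1}\overline W)=k+\frac{k(k+1)-2Q}{a-1}.$$

*Proof.* Fix the auxiliary randomness. The symmetric matrices producing a given list of answers form an affine space of dimension $d=k(k+1)/2-Q$. Applying Fubini's theorem once per query splits Lebesgue measure into Lebesgue measure on the answers and Lebesgue measure on these spaces. So the conditional law of $W$ has density proportional to $\psi$ on its affine space.

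That space contains $\overline W$. The vector field $W-\overline W$ is therefore tangent to it, with divergence $d$. Since $(a-1)/2>1$, the function $\psi$ is $C^1$ on all symmetric matrices. Both $\psi$ and its gradient decay exponentially. The divergence theorem for $\psi\cdot(W-\overline W)$ gives, in conditional expectation,
$$0=d+\mathbb E\Big\langle\frac{a-1}2W^{-1}-\frac12I,\ W-\overline W\Big\rangle=d+\frac{a-1}2\Big(k-\mathbb E\operatorname{tr}(W^{-1}\overline W)\Big).$$
Rearrange and average. ∎

### C.2 Proof of Theorem 4.2

Let $B\ge8$ be a large absolute integer, fixed in Step 4, and set $c_0=1/B$. The constants denoted $C$ below do not depend on $B$.

Clearly $T\ge1$. Repeat the method $\lceil\log_2B\rceil$ times with independent seeds, and return the best of the outputs and $0$. This is again a randomized subspace method, and $T$ grows by a constant factor. We may therefore assume that, for all $H\in\mathcal H(\lambda)$ and all $b$,
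$$\mathbb E\|\hat x-x_\star\|_H^2\le\tfrac2B\|x_\star\|_H^2. \tag{C.3}$$

**Step 1: The bound $T\ge cn/s$.** Take $H=\lambda_nI$ and $b\sim\mathcal N(0,I)$. Each iteration reveals at most $s+1$ linear functionals of $b$. Conditionally on the answers, $b$ is still standard Gaussian in the orthogonal directions. Hence
$$n-T(s+1)\le\mathbb E\|\lambda_n\hat x-b\|^2\le2n/B,$$
and $T\ge n/(4s)$.

This handles every $k$ in (4.1) for which $k\le s$, or for which $k$ or $\kappa_k$ is bounded by an absolute constant. Fix any other $k$, and set
$$a=\max\big\{B,\lceil24k/\sqrt{\kappa_k}\rceil\big\},\qquad j=Ba,\qquad\nu=B^2a.$$
Since $k$ and $\kappa_k$ exceed a constant of our choice, we may assume $\nu\le k/8$.

**Step 2: Many right-hand sides share the Hessian queries.** Let $H=\frac{\lambda_k}{9k}W\oplus\lambda_nI_{n-k}$. On $\mathcal E$, the first block has eigenvalues in $[\lambda_ka^2/(540k^2),\lambda_k]\subseteq[\lambda_n,\lambda_k]$. Thus $H\in\mathcal H(\lambda)$ on $\mathcal E$.

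Draw an independent standard Gaussian matrix $\Omega\in\mathbb R^{k\times\nu}$. For each column $v$, run the method with $b=\frac{\lambda_k}{9k}(v,0)$, always with the same seed. Collect the first $k$ coordinates of the outputs in $X\in\mathbb R^{k\times\nu}$. On $\mathcal E$, inequality (C.3) gives
$$\mathbb E\big[\|W^{1/2}(X-W^{-1}\Omega)\|_F^2\ \big|\ W,\Omega\big]\le\tfrac2B\|W^{-1/2}\Omega\|_F^2. \tag{C.4}$$

The reduced Hessians of a quadratic depend on neither $b$ nor the query point. By Definition 4.1 and induction, all runs use the same sketches and receive the same reduced Hessians. Given $\Omega$ and the seed, every answer is a known affine function of $W$. After the runs, we also reveal $WX$. The total number of adaptive linear measurements of $W$ is at most
$$Q=Ts^2+\nu T(s+1)+\nu k.$$

Suppose, for a contradiction, that $Q\le k^2/4$. Orthonormalize the measurements as they arrive, and replace redundant ones by new ones, so that there are exactly $Q$. No information is lost. Lemma C.1 gives
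$$\mathbb E\operatorname{tr}(W^{-1}\overline W)\ge k+\frac{k^2}{2a}. \tag{C.5}$$

**Step 3: The outputs capture most of $W^{-1}$.** Let $\Theta$ project onto the range of $W^{1/2}X$, and put
$$\rho=\|(I-\Theta)W^{-1/2}\|_F^2\le\operatorname{tr}W^{-1}.$$
We claim that
$$\mathbb E\rho\le\frac{Ck}{Ba}. \tag{C.6}$$
Let $U\in\mathbb R^{k\times j}$ hold orthonormal eigenvectors for the $j$ smallest eigenvalues of $W$, and let $Y=\Omega^\top UU^\top/\nu$. Then $\rho\le\|W^{-1/2}-W^{1/2}XY\|_F^2$. The matrix inside this norm equals
$$W^{-1/2}(I-UU^\top)\ +\ W^{-1/2}\big(I-\Omega\Omega^\top/\nu\big)UU^\top\ +\ W^{1/2}(W^{-1}\Omega-X)Y.$$
We bound the expected squared Frobenius norm of each term.

For the first term, Cauchy interlacing bounds the squared norm by the trace of the inverse of the leading $(k-j)\times(k-j)$ block of $W$. That block is Wishart, so the expectation is at most $(k-j)/(a+j-1)\le k/(Ba)$.

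For the second term, condition on $W$ and apply (B.2) to each column of $U$. The expectation is at most $(2j/\nu)\,\mathbb E\operatorname{tr}W^{-1}\le Ck/(Ba)$.

For the third term, restrict to $\mathcal E$. The matrix $Y$ does not depend on the seed, so (C.4) bounds the expectation by
$$\frac2{B\nu^2}\,\mathbb E\big[\|W^{-1/2}\Omega\|_F^2\,\|\Omega^\top U\|^2\big].$$
Given $W$, the first factor has $L^2$ norm at most $\sqrt3\,\nu\operatorname{tr}W^{-1}$. The second has $L^2$ norm at most $C\nu$, because $\Omega^\top U$ is a $\nu\times j$ standard Gaussian matrix and $j\le\nu$. Cauchy–Schwarz gives the bound $Ck/(Ba)$.

Finally, (C.1), (C.2) and $a\ge B$ give $\mathbb E[\rho\,\mathbb 1_{\mathcal E^c}]\le C(k/a)e^{-B/16}\le Ck/(Ba)$. This proves (C.6).

**Step 4: The contradiction.** Both $X$ and $WX$ are observed, so $\overline WX=WX$. Hence $W^{-1/2}\overline WW^{-1/2}$ acts as the identity on the range of $\Theta$. Splitting its trace along $\Theta$ and $I-\Theta$ gives
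$$\operatorname{tr}(W^{-1}\overline W)\le\nu+\|\overline W\|\,\rho.$$
Jensen's inequality gives $\|\overline W\|_{L^4}\le\|W\|_{L^4}$. By Hölder's inequality, (C.1) and (C.6),
$$\mathbb E\big[\|\overline W\|\rho\big]\le(\mathbb E\rho)^{1/2}\,\|\overline W\|_{L^4}\,\|\operatorname{tr}W^{-1}\|_{L^2}^{1/2}\le\frac{Ck^2}{a\sqrt B}.$$
Fix $B$ so that $C/\sqrt B<1/2$. Since $\nu\le k$, this contradicts (C.5).

Therefore $Q>k^2/4$. As $\nu k\le k^2/8$, we get $T(s^2+2B^2as)>k^2/8$. Using $k/a\ge c\min\{k,\sqrt{\kappa_k}\}$ and $k>s$, we conclude that
$$T\ge c\,\frac ks\min\{\sqrt{\kappa_k},\lceil k/s\rceil\}.$$

For the last inequality in (4.1), let $\mathcal M$ denote the maximum there. The index $k=n$ shows that $\mathcal M\ge1$. In (1.2), the terms with $i\le s$ contribute $1$ in total, and each later term contributes at most $\mathcal M/i$. Hence $\mathcal C_s\le\mathcal M\,(1+\log(n/s))$. ∎
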